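# Local Asymptotic Normality in Confounded Time Series via Local Alternatives: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagged effects in a time series are hard to test when they drift and confounders act nonlinearly. Tan et al. (2026) justify such tests for their ORACLE-VARX method by proving that the studentized debiased coefficients of a rolling window are asymptotically standard normal. Their argument uses ten lemmas, a proposition and a cited martingale central limit theorem. We prove the same theorem with two lemmas and cite no central limit theorem. First, we treat the drift as a local alternative, so one law of large numbers handles both the drift and the Gram matrix. Second, a subsequence argument replaces the matrix perturbation estimates by continuity. Third, Pythagoras' theorem gives the standard error. The proof needs four moments instead of eight, and it shows exactly when the window average may be replaced by the current coefficient.

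## 1 Introduction

Many questions about multivariate time series come down to whether one series at one lag has a nonzero coefficient in the equation of another. When confounders enter nonlinearly and the coefficients change over time, a natural procedure is to remove the confounders by double/debiased machine learning (DML) and then run least squares on a rolling window. This is the estimation step of ORACLE-VARX (Tan et al., 2026). The main theorem of that paper says that the resulting $z$-statistics are asymptotically standard normal around a weighted window average of the coefficients.

Three features complicate the analysis. The regressors are estimated, their covariance matrices need not converge, and the drift across the window can be as large as the sampling error.

A scalar autoregression illustrates the last point. Let
$$
Y_1=\zeta_1,\qquad Y_t=\theta_tY_{t-1}+\sqrt{1-\theta_t^2}\,\zeta_t,\qquad \theta_t=\frac{t}{2T},\tag{1}
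$$
with independent standard normal $\zeta_t$, and fit a constant coefficient to the last $m=\lfloor T^{2/3}\rfloor$ observations. On this window $\theta_t=\frac12+b_t/\sqrt m$, where the $b_t$ are bounded and their average tends to $-\frac14$. This is the scale of a *local alternative*, a perturbation that moves the mean of a Gaussian limit and leaves its variance unchanged. The window average of the $\theta_t$ moves by the same amount as the estimator, so the two shifts cancel.

We show that this observation proves the general theorem. We make three contributions.

1. We give **a short proof of the full theorem** (Theorem 1). A single limit law covers both of its claims, with no separate drift remainders and no expansion of the fitted residuals.
2. We make the argument **self-contained**. The Gaussian limit follows from one telescoping inequality, which we prove (Lemma A.1).
3. We obtain **two refinements** from the same proof: fourth moments suffice (Remark 1), and there is an exact criterion for centring at the current coefficient (Corollary 2).

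## 2 Related Work

**Debiased estimation for time series.** Residual-on-residual regression is due to Robinson (1988), and its machine learning form to Chernozhukov et al. (2018). For dependent data, Ciganovic et al. (2026) assume stationarity and an invariance principle for the oracle score. Yu et al. (2026) treat a constant coefficient with time-invariant nuisance functions. Neither result covers Theorem 1.

The closest work is Tan et al. (2026), which contains the theorem and the only earlier proof we know. We keep several of its elementary steps: the residual identity, the bound on moments by conditional expectation, the variance bound for weighted averages, and the treatment of the learners' errors.

**Least squares with unstable coefficients.** Expanding about the pointwise coefficient is usual in kernel regression; see Nishi (2024), who assumes that the averaged covariance matrices converge. We borrow the view of moderate instability as a local alternative from work such as Li and Müller (2009) and Müller and Petalas (2010). Kuchibhotla et al. (2019) emphasize that least squares can be analysed through the Gram matrix and the score alone. The subsequence principle and the formula for the residual sum of squares are textbook tools.

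**Martingale limit theory.** Lemma A.1 is a variant of the compensated exponential argument of Brown (1971) and Billingsley (1995, Theorem 35.12). It compensates by the variance still to come, a device also found in Bolthausen (1982). Mourrat (2012) gives bounds of a similar form for smooth test functions. We claim none of these tools as new. Our contribution is to combine them so that most of the original proof becomes unnecessary.

## 3 Methodology

### 3.1 The Partially Linear VARX Model

The model and estimator are those of Tan et al. (2026). The data are $\mathbf Y_t\in\mathbb R^n$ and $\mathbf W_t\in\mathbb R^d$ for $1\le t\le T$, adapted to a filtration $(\mathcal F_t)$. Their law may depend on $T$, while $n$, $d$ and the lag order $p$ are fixed. Let $\mathbf T_t$ stack $\mathbf Y_{t-1},\dots,\mathbf Y_{t-p}$, and let $\mathbf C_t$ stack $\mathbf W_{t-1},\dots,\mathbf W_{t-p}$. For $p<t\le T$,
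$$
\mathbf Y_t=\Theta_t^\top\mathbf T_t+g_t(\mathbf C_t)+\boldsymbol\varepsilon_t,\qquad \Theta_t=\Theta(t/T),\tag{2}
$$
where $\Theta:[0,1]\to\mathbb R^{np\times n}$ is deterministic and $g_t$ is Borel.

Given $u_0\in(0,1]$, the window $\mathcal W$ consists of the $m$ consecutive times ending at $t_0=\lfloor u_0T\rfloor$. (Tan et al. write $T_w$ for $m$.) We use $|\cdot|$ for the Euclidean and Frobenius norms, and put
$$
\langle f_t\rangle=\frac1m\sum_{t\in\mathcal W}f_t,\qquad \|f_t\|_{\mathcal W}=\langle|f_t|^2\rangle^{1/2}.
$$

### 3.2 The Debiased Estimator and Its Standard Error

First-stage learners supply random predictions $\hat{\mathbf T}_t$ and $\hat{\mathbf Y}_t$. Their errors are
$$
\Delta_{T,t}=\hat{\mathbf T}_t-\mathbb E[\mathbf T_t\mid\mathbf C_t],\qquad
\Delta_{Y,t}=\hat{\mathbf Y}_t-\mathbb E[\mathbf Y_t\mid\mathbf C_t],\qquad
\Delta_{g,t}=\Theta_t^\top\Delta_{T,t}-\Delta_{Y,t}.
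$$
The second stage regresses $\tilde{\mathbf Y}_t=\mathbf Y_t-\hat{\mathbf Y}_t$ on $\tilde{\mathbf T}_t=\mathbf T_t-\hat{\mathbf T}_t$ and reports the classical standard errors:
$$
\hat J=\langle\tilde{\mathbf T}_t\tilde{\mathbf T}_t^\top\rangle,\qquad
\hat\Theta=\hat J^{-1}\langle\tilde{\mathbf T}_t\tilde{\mathbf Y}_t^\top\rangle,
$$
$$
\hat\sigma_i^2=\frac{m}{m-np}\big\langle(\tilde{\mathbf Y}_t-\hat\Theta^\top\tilde{\mathbf T}_t)_i^2\big\rangle,\qquad
\hat s_{ri}=\Big(\frac{\hat\sigma_i^2[\hat J^{-1}]_{rr}}{m}\Big)^{1/2}.
$$
By convention, $\hat\Theta=0$ when $\hat J$ is singular, and $\hat s_{ri}=1$ when its formula is undefined or gives zero.

## 4 Theoretical Analysis

**The window target.** Put $\mathbf V_t=\mathbf T_t-\mathbb E[\mathbf T_t\mid\mathbf C_t]$ and $J_t=\mathbb E[\mathbf V_t\mathbf V_t^\top]$. The population counterpart of $\hat\Theta$ is
$$
\bar\Theta=\langle J_t\rangle^{-1}\langle J_t\Theta_t\rangle.\tag{3}
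$$

**Assumption 1** (Tan et al., 2026). The following hold with constants independent of $t$ and $T$.

- **(M)** Model (2) holds, $\boldsymbol\varepsilon_t$ is integrable, and $\mathbb E[\boldsymbol\varepsilon_t\mid\mathcal F_{t-1}]=0$.
- **(S)** $\Theta$ is $L$-Lipschitz, and $\lambda_{\min}(J_t)\ge c_J>0$.
- **(W)** $m\to\infty$ and $m=O(T^{2/3})$.
- **(D)** (i) The eighth moments of $(\mathbf Y_t,\mathbf W_t)$ are bounded. (ii) If $f_t$ is a fixed entry of $\mathbf V_t\mathbf V_t^\top$ or of $\boldsymbol\varepsilon_t\boldsymbol\varepsilon_t^\top$, then $\sum_{h\ge0}|\operatorname{Cov}(f_t,f_{t+h})|\le C_D$.
- **(H)** $\mathbb E[\boldsymbol\varepsilon_t\boldsymbol\varepsilon_t^\top\mid\mathcal F_{t-1}]=\Sigma_\varepsilon(t/T)$, where $\Sigma_\varepsilon$ is deterministic and Lipschitz, with $\lambda_{\min}(\Sigma_\varepsilon)\ge c_\varepsilon>0$.
- **(N1)** $\|\Delta_{T,t}\|_{\mathcal W}$, $\|\Delta_{Y,t}\|_{\mathcal W}$ and $\sqrt m\,\|\Delta_{T,t}\|_{\mathcal W}\|\Delta_{g,t}\|_{\mathcal W}$ are $o_p(1)$.
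- **(N2)** $\sqrt m\,\langle\Delta_{T,t}\boldsymbol\varepsilon_t^\top\rangle$ and $\sqrt m\,\langle\mathbf V_t\Delta_{g,t}^\top\rangle$ are $o_p(1)$.

The functions $\Theta$ and $\Sigma_\varepsilon$ may also depend on $T$, provided $\Theta$ stays uniformly bounded.

**Theorem 1** (Local asymptotic normality; Tan et al., 2026, Theorem 1). *Let Assumption 1 hold. Then, for each $(r,i)$, as $T\to\infty$,*
$$
\frac{\hat\Theta_{ri}-\bar\Theta_{ri}}{\hat s_{ri}}\xrightarrow{d}\mathcal N(0,1).
$$
*When $m=o(T^{2/3})$, the same limit holds with $\Theta_{ri}(u_0)$ in place of $\bar\Theta_{ri}$.*

**Proof idea.** We regard each equation as a regression with its coefficient frozen at $u_0$, and put everything else into the error. The studentized statistic then depends on the data only through the Gram matrix, the mean squared error and the score. Along suitable subsequences, the first two converge to constants $J$ and $\sigma^2$, and the score converges to $\mathcal N(\mu,\sigma^2J)$. The drift appears only in $\mu$. On the $m^{-1/2}$ scale, both the estimator and the target are shifted by $J^{-1}\mu$, which proves the first claim. Short windows have $\mu=0$, which proves the second. Appendix A contains the complete argument.

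**Remark 1** (Moments). The proof uses (D)(i) only through $\sup_{t,T}\mathbb E|\mathbf Y_t|^4<\infty$.

**What the proof removes.** The table compares the two arguments. Numbers in the middle column refer to the appendix of Tan et al. (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Drift | A target lemma, three drift remainders and a recentring bound (A.3, A.5, A.7) | A choice of weights in the law of large numbers for the Gram matrix |
| Inversion and scaling | Weyl's inequality, a resolvent bound, uniform variance bounds and three nested events (A.6, A.9, A.12) | Continuity at a positive definite limit |
| Residual variance | Expansion of each residual, using the rate of $\hat\Theta$ (A.11) | Pythagoras' theorem |
| Gaussian limit | A cited theorem and a check of its hypotheses (A.8, A.9) | One inequality, proved here |

**Centring at the current coefficient.** Because the proof identifies the shift, it also settles when the shift can be ignored.

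**Corollary 2.** *Under Assumption 1, $(\hat\Theta_{ri}-\Theta_{ri}(u_0))/\hat s_{ri}\xrightarrow{d}\mathcal N(0,1)$ if and only if $\sqrt m\,(\bar\Theta_{ri}-\Theta_{ri}(u_0))\to0$.*

In example (1) this statistic converges to $\mathcal N(-1/\sqrt{12},1)$ (Appendix A.4). Hence $o(T^{2/3})$ cannot be weakened to $O(T^{2/3})$ in the second claim of Theorem 1.

## 5 Conclusion

On a window of length $O(T^{2/3})$, Lipschitz drift is a local alternative. With this observation, the main theorem of Tan et al. (2026) follows from the limits of three sample moments and two least-squares identities.

## 6 Future Work

As in the original theorem, (N1) and (N2) are hypotheses on the learners, and we have not verified them for any particular learner. Conditional heteroskedasticity is a second direction. It calls for sandwich standard errors, to which the Pythagoras identity does not directly apply.

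## AI use statement

This paper, including its proofs, was written by an AI model.

## References

Billingsley, P. (1995). *Probability and Measure*, 3rd edition. Wiley.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Annals of Probability* 10, 672–688.

Brown, B. M. (1971). Martingale central limit theorems. *Annals of Mathematical Statistics* 42, 59–66.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Ciganovic, M., D'Amario, F. and Tancioni, M. (2026). Double machine learning for time series. arXiv:2603.10999.

Kuchibhotla, A. K., Brown, L. D., Buja, A. and Cai, J. (2019). All of linear regression. arXiv:1910.06386.

Li, H. and Müller, U. K. (2009). Valid inference in partially unstable generalized method of moments models. *Review of Economic Studies* 76, 343–365.

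Mourrat, J.-C. (2012). Kantorovich distance in the martingale CLT and quantitative homogenization of parabolic equations with random coefficients. arXiv:1203.3417.

Müller, U. K. and Petalas, P.-E. (2010). Efficient estimation of the parameter path in unstable time series models. *Review of Economic Studies* 77, 1508–1539.

Nishi, M. (2024). Estimating time-varying parameters of various smoothness in linear models via kernel regression. arXiv:2406.14046.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Tan, H. K., Zanoria, I.-N., Chen, J., Lyu, H. and Cucuringu, M. (2026). Causal lag structure discovery in confounded time series via orthogonalized adaptive estimation. arXiv:2610.05618.

Yu, S., Chen, Y., Du, J.-H. and Li, G. (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.

## A Full Proofs

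**Roadmap.** Section A.1 rewrites the model and proves a martingale inequality. Section A.2 finds the limits of three sample moments, and Section A.3 deduces Theorem 1. Besides elementary inequalities, we use Slutsky's lemma, the continuous mapping theorem and Lévy's continuity theorem. The last says that random vectors converge in distribution to $Z$ if their characteristic functions converge pointwise to that of $Z$.

### A.1 Setting, notation and a martingale inequality

Every $t\in\mathcal W$ satisfies $|t/T-u_0|\le m/T$, and $m/T\to0$. We may therefore take $T$ so large that $\mathcal W\subset\{p+1,\dots,T\}$ and $m>np$.

Fix the equation $i$, and write:

- $x_t=\tilde{\mathbf T}_t$ and $\sigma_t^2=\Sigma_\varepsilon(t/T)_{ii}$;
- $y_t,e_t,\gamma_t$ for coordinate $i$ of $\tilde{\mathbf Y}_t,\boldsymbol\varepsilon_t,\Delta_{g,t}$;
- $\theta_t,\theta_*,\bar\theta,\hat\theta$ for column $i$ of $\Theta_t,\Theta(u_0),\bar\Theta,\hat\Theta$.

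**Moments.** The vectors $\mathbf T_t,\mathbf C_t,\mathbf V_t$ are $\mathcal F_{t-1}$-measurable, so (M) gives $\boldsymbol\varepsilon_t=\mathbf Y_t-\mathbb E[\mathbf Y_t\mid\mathcal F_{t-1}]$. Thus each of $\boldsymbol\varepsilon_t$ and $\mathbf V_t$ is an $L^4$-bounded vector minus a conditional expectation of it. Conditional expectation contracts $L^4$, so both are bounded in $L^4$. In particular, $J_t$ and $\sigma_t^2=\mathbb Ee_t^2$ are bounded.

**The drift as a local alternative.** By (M), $\mathbb E[\boldsymbol\varepsilon_t\mid\mathbf C_t]=0$. Subtracting from (2) its conditional mean given $\mathbf C_t$ therefore yields
$$
\tilde{\mathbf Y}_t+\Delta_{Y,t}=\Theta_t^\top\mathbf V_t+\boldsymbol\varepsilon_t.
$$
Since $\mathbf V_t=x_t+\Delta_{T,t}$, coordinate $i$ reads $y_t=x_t^\top\theta_t+e_t+\gamma_t$. Equivalently,
$$
y_t=x_t^\top\theta_*+\eta_t,\qquad
\eta_t=e_t+\gamma_t+\frac{x_t^\top b_t}{\sqrt m},\qquad
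b_t=\sqrt m\,(\theta_t-\theta_*).\tag{A.1}
$$
The $b_t$ are deterministic. By (S) and (W), they satisfy $|b_t|\le Lm^{3/2}/T=O(1)$ on the window.

**Subsequences.** To prove convergence to $\mathcal N(0,1)$, it suffices to find within every subsequence a further subsequence with that limit. By Bolzano–Weierstrass, we may therefore assume that
$$
\langle J_t\rangle\to J,\qquad \langle J_tb_t\rangle\to\mu,\qquad \max_{t\in\mathcal W}|\sigma_t^2-\sigma^2|\to0.\tag{A.2}
$$
For the last statement, extract a limit $\sigma^2$ of $\sigma_{t_0}^2$ and use that $\Sigma_\varepsilon$ is Lipschitz. By (S) and (H), $J$ is positive definite and $\sigma^2>0$.

**Lemma A.1** (Martingale inequality). *Let $2<\nu\le3$, and let $\xi_1,\dots,\xi_m\in L^\nu$ be real martingale differences for a filtration $(\mathcal G_j)_{j=0}^m$. Put $q_j=\mathbb E[\xi_j^2\mid\mathcal G_{j-1}]$, $M_j=\sum_{l\le j}\xi_l$ and $Q_j=\sum_{l\le j}q_l$. For every constant $v\ge0$,*
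$$
\big|\mathbb E\,\mathrm e^{\mathrm iM_m}-\mathrm e^{-v/2}\big|\le2\sum_{j=1}^m\mathbb E|\xi_j|^\nu+\tfrac12\,\mathbb E|Q_m-v|.
$$

That is, small increments and a nearly constant total conditional variance force a nearly Gaussian sum.

*Proof.* Let $R_j=(v-Q_j)^+$ and $\delta_j=R_{j-1}-R_j\in[0,q_j]$. Both are $\mathcal G_{j-1}$-measurable. For real $z$ and $\delta\ge0$, Taylor's formula gives
$$
\big|\mathrm e^{\mathrm iz}-1-\mathrm iz+\tfrac{z^2}2\big|\le\min(z^2,|z|^3)\le|z|^\nu,\qquad
\big|\mathrm e^{-\delta/2}-1+\tfrac\delta2\big|\le\min(\delta,\delta^2)\le\delta^{\nu/2}.
$$
Jensen's inequality gives $\delta_j^{\nu/2}\le q_j^{\nu/2}\le\mathbb E[|\xi_j|^\nu\mid\mathcal G_{j-1}]$. Hence
$$
\big|\mathbb E[\mathrm e^{\mathrm i\xi_j}\mid\mathcal G_{j-1}]-\mathrm e^{-\delta_j/2}\big|
\le2\,\mathbb E[|\xi_j|^\nu\mid\mathcal G_{j-1}]+\tfrac12(q_j-\delta_j).
$$
Now set $Z_j=\mathrm e^{\mathrm iM_j-R_j/2}$. Then $Z_0=\mathrm e^{-v/2}$ and
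$$
Z_j-Z_{j-1}=\mathrm e^{\mathrm iM_{j-1}-R_j/2}\,\big(\mathrm e^{\mathrm i\xi_j}-\mathrm e^{-\delta_j/2}\big),
$$
where the first factor is $\mathcal G_{j-1}$-measurable and has modulus at most one. Take expectations and sum over $j$. Since $\sum_j(q_j-\delta_j)=Q_m-v+R_m=(Q_m-v)^+$, we get
$$
\big|\mathbb EZ_m-\mathrm e^{-v/2}\big|\le2\sum_j\mathbb E|\xi_j|^\nu+\tfrac12\,\mathbb E(Q_m-v)^+.
$$
The claim follows because $|\mathrm e^{\mathrm iM_m}-Z_m|\le\frac12(v-Q_m)^+$. ∎

### A.2 Proof of Theorem 1: three sample moments

**Lemma A.2** (Gram matrix, error and score). *Under Assumption 1 and (A.2),*
$$
\hat J\xrightarrow{p}J,\qquad
\langle\eta_t^2\rangle\xrightarrow{p}\sigma^2,\qquad
S:=\sqrt m\,\langle x_t\eta_t\rangle\xrightarrow{d}\mathcal N(\mu,\sigma^2J).
$$

Thus the learners do not affect these limits, and the drift affects only the mean of the score.

*Proof.* *Step 1: the Gram matrix and the drift.* Let $w_t$ be deterministic scalars with $|w_t|\le B$ for all $t\in\mathcal W$ and all $T$. For $f_t$ as in (D)(ii),
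$$
\operatorname{Var}\langle w_tf_t\rangle\le\frac{B^2}{m^2}\sum_{s,t\in\mathcal W}|\operatorname{Cov}(f_s,f_t)|\le\frac{2B^2C_D}{m}\to0.\tag{A.3}
$$
Markov's inequality gives $\|\mathbf V_t\|_{\mathcal W}=O_p(1)$. So, by Cauchy–Schwarz and (N1),
$$
\big\langle|x_tx_t^\top-\mathbf V_t\mathbf V_t^\top|\big\rangle
\le2\|\mathbf V_t\|_{\mathcal W}\|\Delta_{T,t}\|_{\mathcal W}+\|\Delta_{T,t}\|_{\mathcal W}^2=o_p(1).
$$
Together these show that $\langle w_t(x_tx_t^\top-J_t)\rangle=o_p(1)$. Taking for $w_t$ first the constant $1$ and then each coordinate of $b_t$, we obtain
$$
\hat J\xrightarrow{p}J,\qquad\langle x_tx_t^\top b_t\rangle\xrightarrow{p}\mu.\tag{A.4}
$$

*Step 2: the mean squared error.* By (A.2) and (A.3), $\|e_t\|_{\mathcal W}\xrightarrow{p}\sigma$. Moreover,
$$
\|\eta_t-e_t\|_{\mathcal W}\le\|\gamma_t\|_{\mathcal W}+m^{-1/2}\,\|x_t\|_{\mathcal W}\max_{t\in\mathcal W}|b_t|.
$$
The first term is $o_p(1)$ by (N1), since $\Theta$ is bounded. The second is $o_p(1)$ because $\|x_t\|_{\mathcal W}^2=\operatorname{tr}\hat J=O_p(1)$. The triangle inequality gives $\|\eta_t\|_{\mathcal W}\xrightarrow{p}\sigma$.

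*Step 3: the score.* By (A.1),
$$
S=\sqrt m\,\big\langle(\mathbf V_t-\Delta_{T,t})(e_t+\gamma_t)\big\rangle+\langle x_tx_t^\top b_t\rangle
=\sqrt m\,\langle\mathbf V_te_t\rangle+\mu+o_p(1).
$$
Here (N2) removes the terms in $\Delta_{T,t}e_t$ and $\mathbf V_t\gamma_t$, Cauchy–Schwarz and (N1) remove the term in $\Delta_{T,t}\gamma_t$, and (A.4) supplies $\mu$.

Fix $a\in\mathbb R^{np}$, and put $z_t=a^\top\mathbf V_t$ and $v=\sigma^2a^\top Ja$. By (M) and (H), the variables $\xi_t=z_te_t/\sqrt m$, $t\in\mathcal W$, are martingale differences whose conditional variances sum to
$$
Q=a^\top\langle\sigma_t^2\mathbf V_t\mathbf V_t^\top\rangle a.
$$
Then $\mathbb EQ\to v$ by (A.2), and $\operatorname{Var}Q\to0$ by (A.3) with $w_t=\sigma_t^2$. Hence $\mathbb E|Q-v|\to0$. Also,
$$
|z_te_t|^{8/3}=(z_t^4e_t^2)^{2/3}(e_t^4)^{1/3}\le z_t^4e_t^2+e_t^4.
$$
By (H), the right side has expectation $\sigma_t^2\,\mathbb Ez_t^4+\mathbb Ee_t^4$, which is bounded. So $\sum_t\mathbb E|\xi_t|^{8/3}=O(m^{-1/3})$.

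Lemma A.1 with $\nu=8/3$ now shows that the characteristic function of $\sqrt m\,\langle\mathbf V_te_t\rangle$ at $a$ tends to $\exp(-\sigma^2a^\top Ja/2)$. Since $a$ was arbitrary, Lévy's theorem and Slutsky's lemma give the limit of $S$. ∎

### A.3 Standard errors and completion of the proof

*Proof of Theorem 1.* Work along a subsequence satisfying (A.2). By Lemma A.2, $\hat J$ is invertible with probability tending to one. When it is, (A.1) shows that regressing $\eta_t$ on $x_t$ gives the coefficient $\hat\theta-\theta_*$ and the same residuals as regressing $y_t$ on $x_t$. The normal equations and Pythagoras' theorem therefore give
$$
\sqrt m\,(\hat\theta-\theta_*)=\hat J^{-1}S,\qquad
\frac{m-np}{m}\,\hat\sigma_i^2=\langle\eta_t^2\rangle-\frac{S^\top\hat J^{-1}S}{m}.
$$
Matrix inversion is continuous at $J$, and $S=O_p(1)$. So Lemma A.2 yields $\hat\sigma_i^2\xrightarrow{p}\sigma^2>0$. In particular, the conventions of Section 3.2 are used with probability tending to zero, and
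$$
\sqrt m\,(\hat\theta-\theta_*)\xrightarrow{d}\mathcal N(J^{-1}\mu,\ \sigma^2J^{-1}),\qquad
m\,\hat s_{ri}^2\xrightarrow{p}\sigma^2[J^{-1}]_{rr}>0.\tag{A.5}
$$
By (3) and (A.2), the target has the same shift:
$$
\sqrt m\,(\bar\theta-\theta_*)=\langle J_t\rangle^{-1}\langle J_tb_t\rangle\to J^{-1}\mu.\tag{A.6}
$$
Subtracting gives $\sqrt m\,(\hat\theta-\bar\theta)\xrightarrow{d}\mathcal N(0,\sigma^2J^{-1})$. Taking coordinate $r$ and dividing by $\sqrt m\,\hat s_{ri}$ proves the first claim.

If $m=o(T^{2/3})$, then $\max_{t\in\mathcal W}|b_t|\to0$. Hence $\mu=0$, and (A.5) proves the second claim.

In both cases the limit $\mathcal N(0,1)$ does not depend on the subsequence, so it holds along the whole sequence. ∎

### A.4 Proof of Corollary 2, and the example

*Proof of Corollary 2.* Along any subsequence satisfying (A.2), formula (A.5) gives
$$
\frac{\hat\Theta_{ri}-\Theta_{ri}(u_0)}{\hat s_{ri}}\xrightarrow{d}\mathcal N\!\left(\frac{[J^{-1}\mu]_r}{\sigma\sqrt{[J^{-1}]_{rr}}},\,1\right),\tag{A.7}
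$$
while (A.6) gives $\sqrt m\,(\bar\Theta_{ri}-\Theta_{ri}(u_0))\to[J^{-1}\mu]_r$. Each of the two conditions in the corollary is thus equivalent to $[J^{-1}\mu]_r=0$ along every such subsequence. ∎

**The example.** In (1), take $u_0=1$ and $\mathbf W_t\equiv0$, and let both learners return zero. Every $Y_t$ is standard normal, so $\mathbf V_t=Y_{t-1}$, $J_t=1$, and the learners' errors vanish. The innovations are independent Gaussians with $\Sigma_\varepsilon(u)=1-u^2/4$, and
$$
\operatorname{Cov}(Y_t^2,Y_{t+h}^2)=2\operatorname{Cov}(Y_t,Y_{t+h})^2\le2\cdot4^{-h}.
$$
Assumption 1 therefore holds. Here $J=1$, $\sigma^2=3/4$ and $\langle b_t\rangle=-\sqrt m\,(m-1)/(4T)\to-1/4$. The limit in (A.7) is $\mathcal N(-1/\sqrt{12},1)$.
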